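# Exact Performance of Multivariate Linear Discriminant Analysis in Stochastic Settings

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive exact finite-sample expressions for all moments of the true error of linear discriminant analysis (LDA), with estimated pooled covariance matrix, when training and test points come from two jointly Gaussian $p$-variate processes. The means and the nonsingular joint covariance are arbitrary, and every sample size for which the classifier exists is covered. Zollanvari, Hua and Dougherty treated the first two moments for $p=1$. Our expected error is an absolutely convergent $(2p-1)$-dimensional integral of explicit terms built from bivariate normal orthant probabilities. For an arbitrary $r$-dimensional signal in separable noise, the dimension drops to $2r+2$, whatever the sample size and the number of features. For separable dependence with constant class means, we obtain a fourfold integral with an exponentially convergent quadrature. Without structure, high-precision evaluation is #P-hard. We also show that a correlation pattern can improve univariate LDA and yet degrade LDA in every higher dimension.

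**Keywords:** Linear discriminant analysis; Dependent sampling; Multivariate Gaussian processes; Expected error; Exact moments; Vector autoregressive models

## 1. Introduction

Training points collected over time, over space, or as technical replicates are seldom independent. Their dependence changes the error of the designed classifier, and in small samples the change should be computed exactly. This paper does so for LDA with any number of features.

The subject begins with Basu and Odell [2], who examined equicorrelated training data. McLachlan [3], Tubbs [4], and Lawoko and McLachlan [5, 6] gave large-sample expansions for equicorrelated and serially correlated data. Expansions for spatial data followed, for example in [7]. The closest work to ours is that of Zollanvari, Hua and Dougherty [1]. Their Theorem 1 expresses the expected error through bivariate normal probabilities under arbitrary Gaussian dependence, provided there is a single feature. In that case the pooled variance is a positive scalar and drops out of the decision.

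With several features the pooled covariance matrix does not drop out. Exact theory, from Sitgreaves [8] and Bowker [9] to Bodnar, Mazur, Ngailo and Parolya [10], relies on this matrix being Wishart and independent of the sample means and the test point. General dependence destroys both properties. Correlated observations have been treated in high-dimensional limits for related plug-in problems [11], and in the design of Bayesian classifiers [12]. Neither line of work gives the finite-sample error of LDA.

We remove the restriction to one feature from [1] without restricting the means or the covariance structure. We then identify a broad class of models in which the dimension of the resulting integral depends on neither the sample size nor the number of features. To our knowledge these are the first exact error formulas for multivariate LDA under general dependence. They are integrals of explicit functions, and we do not claim elementary closed forms.

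Our starting point is Fourier inversion for a quotient, which Phillips [13] extended from Cramér's scalar formula to matrices. We turn it into an absolutely convergent formula for the *direction* of the discriminant vector. This formula is akin to inversion of the hemispherical transform [14]. It replaces the inverse covariance matrix by the exponential of a quadratic form, which can be averaged under any Gaussian law. Our reduction in dimension is similar in spirit to the twofold integral for the eigenvalue density of a correlated real Wishart matrix [15].

## 2. Linear Discriminant Analysis: Independent Sampling

Let $X$ be the $n\times p$ matrix whose rows are $n_0\ge1$ training points from class 0 and $n_1\ge1$ from class 1. Put $N=n-2$. We assume $N\ge p$, since otherwise the pooled covariance matrix is singular.

Let $H$ be an $n\times N$ matrix with orthonormal columns that are orthogonal to the two class indicator vectors. With $\bar X^0,\bar X^1$ the sample means, define

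$$
Y=H^TX,\qquad S=Y^TY,\qquad d=\bar X^0-\bar X^1,\qquad \bar X=\tfrac12(\bar X^0+\bar X^1).
$$

The pooled covariance matrix is $S/N$, and Anderson's statistic is

$$
W(x)=N(x-\bar X)^TS^{-1}d. \tag{1}
$$

As in [1], the point $x$ is assigned to class 0 if $W(x)>0$ and to class 1 otherwise. The statistic is unchanged when one invertible affine map is applied to all points. Under independent sampling from $N(\mu^0,\Sigma)$ and $N(\mu^1,\Sigma)$, the matrix $S$ is Wishart and independent of $(\bar X,d)$. We will not use these two facts.

## 3. Performance of the LDA Classifier in the Multivariate Gaussian Dependent Sampling (MGDS) Model

**Definition 1.** The *MGDS model* consists of two jointly Gaussian $\mathbb R^p$-valued processes $\{X_t^0\}$ and $\{X_t^1\}$ whose joint finite-dimensional covariance matrices are positive definite. The training points of class $c\in\{0,1\}$ are $X^c_{t_1},\dots,X^c_{t_{n_c}}$. A test point of class $c$ is $X^c_{t_s}$, where $t_s$ is not a training time.

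For $p=1$ this is the model of [1].

**Definition 2.** The model has *$r$ factors* if, after an invertible affine map of $\mathbb R^p$, the last $p-r$ coordinates are independent copies of one centered pair of scalar processes, independent of the first $r$ coordinates.

**Remark 1.** Every model has $p$ factors. Suppose that $X_t^c=\mu+f_t^c+e_t^c$, where $f$ is any Gaussian pair of processes with values in a fixed $r$-dimensional subspace. Suppose also that $e$ is centered, independent of $f$, and *separable*:

$$
\operatorname{Cov}(e_t^c,e_{t'}^{c'})=T^{cc'}(t,t')\,\Sigma \tag{2}
$$

for a scalar kernel $T$. Whitening by $\Sigma^{-1/2}$ and rotating shows that this model has $r$ factors.

### 3.1. Stochastic true error and its moments

Put $u^c=(-1)^c(X^c_{t_s}-\bar X)$, and let $\alpha_0,\alpha_1$ be the class probabilities at time $t_s$. Ties have probability zero, so the true error is

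$$
\varepsilon=\alpha_0\varepsilon^0+\alpha_1\varepsilon^1,\qquad 
\varepsilon^c=\Pr\big((u^c)^TS^{-1}d<0\mid X\big). \tag{3}
$$

Write $\Phi$ for the standard normal distribution function and $\phi(v;\nu,\Gamma)$ for the normal density with mean $\nu$ and covariance $\Gamma$. We continue $\phi$ analytically to complex $\nu$ and to complex symmetric $\Gamma$ with positive definite real part. This class of matrices is closed under inversion, so $\phi$ remains integrable in $v$. Set

$$
\Lambda(\nu,\Gamma)=\int_{\mathbb R^2}\operatorname{sgn}(v_1v_2)\,\phi(v;\nu,\Gamma)\,dv, \tag{4}
$$

a signed sum of four bivariate orthant integrals.

For a polynomial $Q$, let $\langle Q\rangle_{m,C}=\big(e^{\partial^TC\partial/2}Q\big)(m)$. This finite sum is Wick's formula for the mean of $Q$ under $N(m,C)$. The symbol $[\tau^q]$ extracts the coefficient of $\tau^q$, and $\mathrm i=\sqrt{-1}$.

On triples $(\ell,\theta,\eta)$, with $\ell>0$ and $\theta,\eta$ in the unit sphere $\mathbb S^{p-1}$, define the measure

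$$
d\sigma_p=\frac{\pi}{2(2\pi)^p}\,\ell^{p-1}\,d\ell\,d\theta\,d\eta . \tag{5}
$$

Here $d\theta$ and $d\eta$ are surface measures, or counting measures if $p=1$.

### 3.2. Expected performance of LDA in the MGDS model

Fix $c$ and write $u=u^c$. Append the rows $u^T$ and $d^T$ to $Y$ to form an $n\times p$ matrix $Z$. Stacking its columns gives a vector $z\sim N(m,C)$. It is a surjective linear image of the training and test data, so $C$ is positive definite.

Let $\Pi=\operatorname{diag}(I_N,0,0)$ and $A=\ell(\theta\eta^T+\eta\theta^T)\otimes\Pi$. Define the matrix $B$ by $B^Tz=(u^T\theta,\ d^T\eta)^T$. Put

$$
\begin{gathered}
\tilde C=(C^{-1}-\mathrm iA)^{-1},\qquad \tilde m=\tilde CC^{-1}m,\qquad \nu=B^T\tilde m,\qquad \Gamma=B^T\tilde CB,\\
\chi=\det(I-\mathrm iCA)^{-1/2}\,e^{\mathrm i\,m^TA\tilde m/2},\qquad 
P(x)=\langle\det S\rangle_{\tilde m+\tilde CBx,\ \tilde C}.
\end{gathered} \tag{6}
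$$

In $P$, $\det S$ is regarded as a polynomial in $z$. The root in $\chi$ is the product of the principal roots over the eigenvalues.

**Theorem 1.** *In the MGDS model with $1\le p\le N$, we have $E[\varepsilon]=\alpha_0E[\varepsilon^0]+\alpha_1E[\varepsilon^1]$, where*

$$
E[\varepsilon^c]=\frac12-\frac12\int\operatorname{Im}\big[\chi\,P(\partial_\nu)\Lambda(\nu,\Gamma)\big]\,d\sigma_p . \tag{7}
$$

*The integral converges absolutely.*

**Proof.** See the Appendix.

For $p=1$, the four choices of $(\theta,\eta)$ contribute equally. At $\theta=\eta=1$ the integrand is, by Lemma A2,

$$
E[S\sin(\ell S)\operatorname{sgn}(ud)]=-\frac{d}{d\ell}E[\cos(\ell S)\operatorname{sgn}(ud)].
$$

By the Riemann–Lebesgue lemma, (7) becomes $(1-\Lambda)/2$, with $\Lambda$ evaluated at the mean and covariance of $(u,d)$. This is Theorem 1 of [1].

The dimension of (7) does not depend on $n$. In a factor model it does not depend on $p$ either.

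**Theorem 2.** *Suppose the model has $r$ factors and $q=p-r-2\ge0$. In the coordinates of Definition 2, let $K$ be the covariance matrix of the last column of $Y$, let $Y_1$ consist of the first $r+2$ columns of $Y$, and put*

$$
Q_q(Y_1)=[\tau^q]\,\det(I+\tau K)\,\det\big(Y_1^T(I+\tau K)^{-1}Y_1\big). \tag{8}
$$

*Form (6) from the first $r+2$ features only, with $Q_q$ in place of $\det S$. Then*

$$
E[\varepsilon^c]=\frac12-\frac12\int \ell^q\,|\theta_{r+1}\eta_{r+2}-\theta_{r+2}\eta_{r+1}|^q\,
\operatorname{Im}\big[\chi\,P(\partial_\nu)\Lambda(\nu,\Gamma)\big]\,d\sigma_{r+2}. \tag{9}
$$

*The integral converges absolutely. Its integrand is invariant under a common rotation of the last two coordinates of $\theta$ and $\eta$, so it reduces to $2r+2$ dimensions. The polynomial $P$ has degree at most $2r+4$. For fixed $r$, its coefficients can be computed in a number of arithmetic operations polynomial in $n$.*

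**Proof.** See the Appendix.

The separable case can be written out in full. Suppose that $E[X_t^c]=\mu^c$ and that the processes themselves have covariance (2). The kernel $T$ is arbitrary, so correlation between the classes and with the test point is allowed. Put

$$
\Delta^2=(\mu^0-\mu^1)^T\Sigma^{-1}(\mu^0-\mu^1).
$$

Let $T$ also denote the kernel matrix of the $n$ training points and the test point, and let $L$ be the $n\times(n+1)$ matrix that maps these points to the rows of $Z$. Write

$$
\mathcal V=LTL^T=\begin{pmatrix}K&G\\G^T&V\end{pmatrix},
$$

where $K$ is $N\times N$ and $V$ is $2\times2$. For $a,b>0$ and $j=1,2$, define

$$
\begin{gathered}
\lambda_1=a^2,\quad\lambda_2=-b^2,\quad D_1=\frac{\operatorname{diag}(a,a)}{a+b},\quad D_2=\frac{\operatorname{diag}(b,-b)}{a+b},\\
F_j=(I-2\mathrm i\lambda_jK)^{-1},\qquad R=(I+\tau K)^{-1},\qquad U_j(x)=KF_j+F_jGD_jxx^TD_jG^TF_j .
\end{gathered}
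$$

**Corollary 3.** *In this separable model let $2\le p\le N$, and let $w=(w_1,w_2)$ be the first two coordinates of a uniform point of $\mathbb S^{p-1}$. Then*

$$
E[\varepsilon^c]=\frac12-2^{p-2}\int_0^\infty\!\!\int_0^\infty(a^2+b^2)(ab)^{p-2}\,
E_w\operatorname{Im}\big[\chi\,P(\partial_\nu)\Lambda(\nu,\Gamma)\big]\,da\,db, \tag{10}
$$

*where now*

$$
\begin{gathered}
\chi=(\det F_1)^{1/2}(\det F_2)^{1/2},\qquad \nu=\Delta(w_1D_1+w_2D_2)\begin{pmatrix}1/2\\1\end{pmatrix},\\
\Gamma=\sum_{j=1}^2D_j\big(V+2\mathrm i\lambda_jG^TF_jG\big)D_j,\\
P(x)=[\tau^{p-2}]\det(I+\tau K)\big\{\operatorname{tr}(RU_1)\operatorname{tr}(RU_2)-\operatorname{tr}(RU_1RU_2)\big\}.
\end{gathered} \tag{11}
$$

**Proof.** See the Appendix.

For $p\ge3$, $w$ has density $\frac{p-2}{2\pi}(1-|w|^2)^{(p-4)/2}$ on the unit disc, so (10) is a fourfold integral. For $p=2$ it is threefold. Plain simulation needs on the order of $4^M$ replications for accuracy $2^{-M}$. Formula (10) needs far fewer evaluations.

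**Corollary 4.** *In the setting of Corollary 3, let $\kappa\ge2$ bound $\Delta$, $\|\mathcal V\|$ and $\|\mathcal V^{-1}\|$. For each integer $M\ge1$, a deterministic quadrature rule evaluates (10) to within $2^{-M}$, with a number of nodes bounded by a universal polynomial in $n$, $\kappa$ and $M$.*

**Proof.** See the Appendix.

An efficiently computable formula for the whole MGDS model should not be expected.

**Proposition 5.** *Given rational $m$, rational positive definite $C$, and $M$ in unary, computing $E[\varepsilon^0]$ to within $2^{-M}$ is #P-hard.*

**Proof.** See the Appendix.

The hard instances are ill-conditioned, so this is not an exact converse of Corollary 4.

We next compare dependent with independent sampling. In the separable model with $p=1$, the matrix $K$ has no effect on the error. For $p\ge2$ it does.

**Theorem 6.** *In the separable model suppose that $\Delta>0$, $G=0$ and $V$ is diagonal. Write $E[\varepsilon^c]=e_p(V,K)$. Then*

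$$
e_p(V,K)\ge e_p(V,I),
$$

*with equality if and only if $p=1$ or $K$ is a multiple of $I$.*

**Proof.** See the Appendix.

**Corollary 7.** *Let $n_0=n_1\ge5$ and $\Delta>0$. There is a correlation matrix $T$, with independent classes and an independent test point, for which the expected error is strictly smaller than under i.i.d. sampling when $p=1$, and strictly larger for every $2\le p\le N$.*

**Proof.** Within each class take the circulant correlation matrix with entries $1/8$ at cyclic distance one, $-1/8$ at cyclic distance two, and zero at larger distances. It is diagonally dominant and its row sums equal one. Hence $G=0$, and $V$ is the same diagonal matrix as under i.i.d. sampling. Since $\operatorname{tr}K=N$ and $T\ne I$, the matrix $K$ is not scalar. Theorem 6 gives strict inequality for all $2\le p\le N$.

Now subtract a small positive number from every off-diagonal entry within each class. By continuity, these finitely many strict inequalities persist. The matrix $V$ stays diagonal and both its diagonal entries decrease. This strictly lowers the univariate error, which is

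$$
\tfrac12-\tfrac12\Big(2\Phi\big(\Delta/(2\sqrt{V_{11}})\big)-1\Big)\Big(2\Phi\big(\Delta/\sqrt{V_{22}}\big)-1\Big).\qquad\square
$$

This matrix satisfies condition (28) of [1], which guarantees that dependence does not increase the univariate error. That guarantee therefore fails in every higher dimension.

### 3.3. Higher moments of LDA true error in the MGDS model

Fix classes $c_1,\dots,c_k$. Given $X$, draw independent points $x_1,\dots,x_k$, with $x_j$ following the conditional law of $X^{c_j}_{t_s}$. Together with $X$, these points are nondegenerate Gaussian. Each pair $(X,x_j)$ has the law of $(X,X^{c_j}_{t_s})$, and

$$
\operatorname{Cov}(x_j,x_l)=C_{c_j}C_X^{-1}C_{c_l}^T\qquad(j\ne l), \tag{12}
$$

where $C_X=\operatorname{Cov}(\operatorname{vec}X)$ and $C_c=\operatorname{Cov}(X^c_{t_s},\operatorname{vec}X)$.

Put $u_j=(-1)^{c_j}(x_j-\bar X)$. Let $Z$ now consist of $Y$ followed by the rows $u_1^T,\dots,u_k^T,d^T$. Form (6) with $\Pi$ padded by zeros and with

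$$
B^Tz=(u_1^T\theta,\dots,u_k^T\theta,\ d^T\theta,\ d^T\eta)^T.
$$

Finally, let

$$
\Lambda_k(\nu,\Gamma)=\int_{\{v_1,\dots,v_k<0<v_{k+1}\}}\operatorname{sgn}(v_{k+2})\,\phi(v;\nu,\Gamma)\,dv .
$$

**Theorem 8.** *In the MGDS model, for every $k\ge1$,*

$$
E[\varepsilon^k]=\sum_{c_1,\dots,c_k}\alpha_{c_1}\cdots\alpha_{c_k}\,E[\varepsilon^{c_1}\cdots\varepsilon^{c_k}],
$$

*where the superscripts on the right are class labels. For $2\le p\le N$,*

$$
E[\varepsilon^{c_1}\cdots\varepsilon^{c_k}]=2\int\operatorname{Im}\big[\chi\,P(\partial_\nu)\Lambda_k(\nu,\Gamma)\big]\,d\sigma_p . \tag{13}
$$

*The integral converges absolutely. With $r\le p-2$ factors, it reduces to $2r+2$ dimensions by the substitutions of Theorem 2. For $p=1$, the left side of (13) equals*

$$
\Pr(u_1,\dots,u_k<0<d)+\Pr(d<0<u_1,\dots,u_k).
$$

**Proof.** See the Appendix.

Since $0\le\varepsilon\le1$, these moments determine the distribution of the true error.

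**Remark 2.** When $p=1$, $k=2$ and the test point is independent of the training data, this is Theorem 6 of [1]. That theorem sets the covariance between the two test copies to zero in all cases. In general the term (12) is needed, because the copies are only conditionally independent. If one conditions on the two sample means alone, as in [1], then (12) applies with those means in place of $\operatorname{vec}X$.

## 4. Applications

In this section the training times are consecutive integers, and the innovations $\xi_t^c\sim N(0,\Sigma_c)$ are independent, with $\Sigma_c$ positive definite.

### 4.1. First-order vector autoregressive model VAR(1)

Let $X_t^c-\mu^c=\Psi_c(X_{t-1}^c-\mu^c)+\xi_t^c$ be stationary, with $\Psi_c$ of spectral radius less than one. For $h\ge0$,

$$
\operatorname{Cov}(X^c_{t+h},X^c_t)=\Psi_c^h\sum_{j\ge0}\Psi_c^j\Sigma_c(\Psi_c^T)^j .
$$

Substitution in Theorems 1 and 8 gives all moments at any test lag, which extends Theorem 8 of [1].

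If $\Psi_c=\psi_cI$ and $\Sigma_c=s_c^2\Sigma$, then Corollary 3 applies with

$$
T^{cc}(t,t')=\frac{s_c^2\,\psi_c^{|t-t'|}}{1-\psi_c^2},\qquad T^{01}=0 .
$$

For fixed parameters, the eigenvalues of $T$ are bounded away from zero and infinity, and those of $LL^T$ lie in $[1/n,4]$. Corollary 4 therefore holds with $\kappa=O(n)$.

### 4.2. First-order vector moving-average model VMA(1)

Let $X_t^c=\mu^c+\xi_t^c+\Theta_c\xi_{t-1}^c$. The covariance is $\Sigma_c+\Theta_c\Sigma_c\Theta_c^T$ at lag zero, $\Theta_c\Sigma_c$ at lag one, and zero beyond. Theorems 1 and 8 again apply, which extends Theorem 11 of [1].

If $\Theta_c=\vartheta_cI$ and $\Sigma_c=s_c^2\Sigma$, then Corollary 3 applies with $T^{01}=0$ and with $T^{cc}$ tridiagonal. Its diagonal entries are $s_c^2(1+\vartheta_c^2)$ and its adjacent entries are $s_c^2\vartheta_c$.

## 5. A Worked Example

The constant in (10) can be checked by hand. Take $p=N=2$, $K=I$ and $G=0$, and put $a=\sqrt\ell\cos\varphi$, $b=\sqrt\ell\sin\varphi$. Then $\Lambda$ is real and does not depend on $\ell$, and

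$$
\chi P=2(1-2\mathrm ia^2)^{-2}(1+2\mathrm ib^2)^{-2}.
$$

A residue calculation gives $\int_0^\infty\ell\operatorname{Im}(\chi P)\,d\ell=\frac\pi2\cos2\varphi$. Hence

$$
E[\varepsilon^c]=\frac12-\frac\pi4\int_0^{\pi/2}\cos(2\varphi)\,E_w\Lambda\,d\varphi .
$$

As $\Delta\to\infty$, $E_w\Lambda$ tends to $E_w\operatorname{sgn}(a^2w_1^2-b^2w_2^2)=1-4\varphi/\pi$. The integral then tends to $2/\pi$, so the error tends to zero, as it must.

## 6. Conclusion

The exact analysis of LDA under dependent Gaussian sampling extends to every dimension and every moment, although the pooled covariance matrix is then neither Wishart nor independent of the sample means. The dimension of the formulas is governed by the number of factors. The multivariate theory also differs qualitatively from the univariate one, since correlation can improve the sample means while degrading the estimated direction by more. For models without factor structure, including general unequal class covariance matrices, our integral still has dimension $2p-1$.

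## Appendix

### Three lemmas

**Lemma A1.** *Let $Y$ be an $N\times p$ random matrix with $N\ge p$, and let $\zeta$ be a random vector having $d\in\mathbb R^p$ as a subvector. Suppose $(Y,\zeta)$ is nondegenerate Gaussian. Put $S=Y^TY$ and $\theta_*=S^{-1}d/|S^{-1}d|$. For every bounded real Borel function $f$,*

$$
\int E\big[\det S\;f(\theta,\zeta)\operatorname{sgn}(\eta^Td)\sin(\ell\eta^TS\theta)\big]\,d\sigma_p
=\tfrac12E\big[f(\theta_*,\zeta)-f(-\theta_*,\zeta)\big], \tag{14}
$$

*and the outer integral converges absolutely.*

**Proof.** For $p\ge2$, write

$$
\sqrt\ell\,\theta=ao_1+bo_2,\qquad \sqrt\ell\,\eta=ao_1-bo_2,\qquad a=\sqrt\ell\cos\varphi,\quad b=\sqrt\ell\sin\varphi .
$$

Here $2\varphi\in[0,\pi]$ is the angle between $\theta$ and $\eta$, and $O=(o_1,\dots,o_p)$ is orthogonal. With $y_j=Yo_j$,

$$
\ell\eta^TS\theta=a^2|y_1|^2-b^2|y_2|^2 .
$$

Let $dO$ be Haar probability measure. Then $d\theta\,d\eta=2|\mathbb S^{p-1}||\mathbb S^{p-2}|\sin^{p-2}(2\varphi)\,d\varphi\,dO$ and $d\ell\,d\varphi=2\,da\,db$. Since

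$$
|\mathbb S^{p-1}||\mathbb S^{p-2}|=\frac{2^p\pi^{p-1}}{(p-2)!}, \tag{15}
$$

we obtain

$$
d\sigma_p=\frac{2^{p-1}}{(p-2)!}(a^2+b^2)(ab)^{p-2}\,da\,db\,dO . \tag{16}
$$

*Step 1: decay.* We claim that there is a continuous seminorm $\|\cdot\|_*$ on Schwartz space such that

$$
\Big|\int h(Y)\det S\;e^{\mathrm i\ell\eta^TS\theta}\,dY\Big|\le\|h\|_*\,(1+a)^{-N-2}(1+b)^{-N-2}. \tag{17}
$$

The orthogonal change of variables $Y\mapsto(y_1,\dots,y_p)$ acts boundedly on Schwartz space, uniformly in $O$. The polynomial $\det S$ is homogeneous of degree two in each $y_j$. Each of its monomials therefore contains a coordinate $y_{1k}$ of $y_1$ and a coordinate of $y_2$.

If $a\ge1$, integrate by parts once, using

$$
y_{1k}e^{\mathrm ia^2|y_1|^2}=(2\mathrm ia^2)^{-1}\partial_{y_{1k}}e^{\mathrm ia^2|y_1|^2}.
$$

This gains a factor $a^{-2}$ and leaves a Schwartz amplitude. If $b\ge1$, do the same in $y_2$.

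Next apply Parseval's identity in the variables so treated. The Fourier transform of $e^{\pm\mathrm ia^2|y|^2}$ on $\mathbb R^N$ has constant modulus $\pi^{N/2}a^{-N}$, so we gain $a^{-N}$, and likewise $b^{-N}$. What remains is the $L^1$ norm of a partial Fourier transform of the amplitude, which is bounded by a Schwartz seminorm of $h$. This proves (17).

The density in (16) is at most a constant times $(1+a)^p(1+b)^p$. Since $N\ge p$, the bound (17) is $\sigma_p$-integrable. For $p=1$ the phase is $\pm\ell|Y|^2$, and the same argument gives the integrable bound $\|h\|_*(1+\sqrt\ell)^{-N-2}$.

Let $\phi_0$ be the density of $(Y,\zeta)$. For bounded $g$, the function $h(Y)=\int g(\zeta)\phi_0(Y,\zeta)\,d\zeta$ satisfies $\|h\|_*\le\text{const}\cdot\sup|g|$. Thus the integrand of (14) is dominated by $\sup|f|$ times a fixed integrable function.

*Step 2: product functions.* Let $f=f_1(\theta)f_2(\zeta)$, with $f_1$ continuous and $f_2$ smooth of compact support. If $f_1$ is even, both sides of (14) vanish. So assume that $f_1$ is odd.

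Let $h(Y,x)$ be the integral of $f_2\phi_0$ over the components of $\zeta$ other than $d$, taken at $d=x$. This is a Schwartz function. The substitution $x=S\beta$ gives

$$
E f(\theta_*,\zeta)=\int f_1(\beta/|\beta|)\int\det S\;h(Y,S\beta)\,dY\,d\beta .
$$

Only the part of $h$ that is odd in $x$ contributes. By Fourier inversion, that part is

$$
(2\pi)^{-p}\int\sin(\gamma^Tx)\,h_\gamma(Y)\,d\gamma,\qquad h_\gamma(Y)=\int h(Y,x')\sin(\gamma^Tx')\,dx' .
$$

The function $h_\gamma(Y)$ is Schwartz in $(Y,\gamma)$. Hence

$$
E f(\theta_*,\zeta)=(2\pi)^{-p}\iint f_1(\beta/|\beta|)\Big\{\int\det S\,\sin(\gamma^TS\beta)\,h_\gamma(Y)\,dY\Big\}\,d\gamma\,d\beta .
$$

Put $\gamma=\rho\eta$ and $\beta=(\ell/\rho)\theta$, so that

$$
d\beta\,d\gamma=\ell^{p-1}\rho^{-1}\,d\rho\,d\ell\,d\theta\,d\eta . \tag{18}
$$

Since $h_0=0$, we have $\|h_\gamma\|_*\le\text{const}\cdot\min(\rho,\rho^{-1})$. By Step 1, the expression in braces is therefore absolutely integrable against (18), and we may integrate over $\rho$ first. The integrals $\int_0^{\rho_0}\sin(\rho\,\eta^Td)\,d\rho/\rho$ are uniformly bounded and tend to $\frac\pi2\operatorname{sgn}(\eta^Td)$ as $\rho_0\to\infty$. Dominated convergence gives (14).

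*Step 3: general $f$.* By Step 1, both sides of (14) are linear in $f$ and continuous under bounded pointwise convergence. They thus define finite signed measures. These measures agree on the products of Step 2, so they are equal. $\square$

**Lemma A2.** *Let $z\sim N(m,C)$ be nondegenerate, $A$ real symmetric, $B$ real of full column rank, and $Q$ a polynomial. Use the notation (6), with $Q$ in place of $\det S$. For every bounded Borel function $g$,*

$$
E\big[Q(z)\,g(B^Tz)\,e^{\mathrm iz^TAz/2}\big]=\chi\,P(\partial_\nu)\int g(v)\phi(v;\nu,\Gamma)\,dv . \tag{19}
$$

**Proof.** The matrix $\tilde C$ has positive definite real part, and hence so does $\Gamma$. Completing the square gives

$$
e^{\mathrm iz^TAz/2}\phi(z;m,C)=\chi\,\phi(z;\tilde m,\tilde C).
$$

Take $g(v)=e^{\mathrm ix^Tv}$ with $x$ real. Completing the square again shows that the left side of (19) is

$$
\chi P(\mathrm ix)\,e^{\mathrm ix^T\nu-x^T\Gamma x/2},
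$$

where the Gaussian moment formulas hold for complex parameters by analytic continuation. The right side has the same value. Both sides of (19) integrate $g$ against finite complex measures, and these have the same Fourier transform. $\square$

**Lemma A3.** *Let $Y=(Y_1,Y_2)$ have $N$ rows and at most $N$ columns. Let $Y_1$ be fixed, and let $Y_2$ have $q$ independent $N(0,K)$ columns. Then $E\det(Y^TY)=q!\,Q_q(Y_1)$, with $Q_q$ as in (8).*

**Proof.** By continuity we may assume that $Y_1$ has full column rank. Let the columns of $H_1$ be an orthonormal basis of the orthogonal complement of its column space. Then

$$
\det(Y^TY)=\det(Y_1^TY_1)\det(Y_2^TH_1H_1^TY_2).
$$

Diagonalize $H_1^TKH_1$ and apply the Cauchy–Binet formula. A $q\times q$ standard Gaussian matrix has mean squared determinant $q!$, so the second factor has mean $q!\,[\tau^q]\det(H_1^T(I+\tau K)H_1)$. Now apply Jacobi's identity for complementary minors,

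$$
\det(Y_1^TY_1)\det(H_1^TJH_1)=\det J\,\det(Y_1^TJ^{-1}Y_1),
$$

with $J=I+\tau K$. $\square$

### Proof of Theorem 1

By (3), $E[\varepsilon^c]=\frac12-\frac12E\operatorname{sgn}(u^T\theta_*)$. Lemma A1, with $\zeta=(u,d)$ and $f=\operatorname{sgn}(u^T\theta)$, gives the absolutely convergent representation

$$
E\operatorname{sgn}(u^T\theta_*)=\int\operatorname{Im}E\big[\det S\,\operatorname{sgn}(u^T\theta)\operatorname{sgn}(d^T\eta)\,e^{\mathrm i\ell\eta^TS\theta}\big]\,d\sigma_p . \tag{20}
$$

Since $z^TAz/2=\ell\eta^TS\theta$, Lemma A2 with $g(v)=\operatorname{sgn}(v_1v_2)$ yields (7). $\square$

### Proof of Theorem 2

Let

$$
\mathcal I(\beta,\gamma)=E[\det S\operatorname{sgn}(u^T\beta)\operatorname{sgn}(d^T\gamma)\sin(\gamma^TS\beta)].
$$

By (18) and $\int_1^e d\rho/\rho=1$, the integral (20) equals

$$
\frac{\pi}{2(2\pi)^p}\iint\mathcal I(\beta,\gamma)\,\mathbf 1\{1\le|\gamma|\le e\}\,d\beta\,d\gamma . \tag{21}
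$$

This integrand is absolutely integrable. It is invariant under $O(q+2)$ acting on the last $q+2$ coordinates of both vectors, because the law of $Z$ is invariant under the corresponding action on its columns.

For an integrable $O(k)$-invariant function $F$ on $\mathbb R^k\times\mathbb R^k$, $k\ge2$, polar coordinates give

$$
\iint F=|\mathbb S^{k-1}||\mathbb S^{k-2}|\int_{x_1>0,\ x_2\in\mathbb R,\ x_3>0}F(x_1e_1,\ x_2e_1+x_3e_2)\,x_1^{k-1}x_3^{k-2}\,dx .
$$

Compare the cases $k=q+2$ and $k=2$, using (15). It follows that in (21) we may restrict $\beta$ and $\gamma$ to $\mathbb R^{r+2}$, provided we insert the weight

$$
\frac{(2\pi)^q}{q!}\,|\beta_{r+1}\gamma_{r+2}-\beta_{r+2}\gamma_{r+1}|^q .
$$

After this restriction, the last $q$ columns of $Z$ enter $\mathcal I$ only through $\det S$, and they are independent of the other columns. By Lemma A3, averaging over them replaces $\det S$ by $q!\,Q_q(Y_1)$. The factorials cancel, and $(2\pi)^{q-p}=(2\pi)^{-(r+2)}$. Applying (18) in dimension $r+2$ and then Lemma A2 proves (9).

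The remaining rotational invariance is inherited from $O(q+2)$. Finally, $Q_q$ has degree $2r+4$ in $N(r+2)$ variables. For fixed $r$ it has polynomially many coefficients, which are computable by truncated power series in $\tau$. Each monomial produces a bounded number of Wick terms. $\square$

### Proof of Corollary 3

By affine invariance take $\Sigma=I$. Put $\delta=\mu^0-\mu^1$, so that $|\delta|=\Delta$. Insert (16) in (20). For fixed $O$, the columns $Zo_j$ are independent, with law

$$
N\big((\delta^To_j)m_0,\ \mathcal V\big),\qquad m_0=(0,\dots,0,\tfrac12,1)^T .
$$

Under $dO$, the pair $(\delta^To_1,\delta^To_2)$ has the law of $\Delta w$.

The last $p-2$ columns enter only through $\det S$. By Lemma A3, averaging over them replaces $\det S$ by $(p-2)!\,Q_{p-2}(y_1,y_2)$. This cancels the factorial in (16).

The vector $(u^T\theta,d^T\eta)^T$ is a positive multiple of $\sum_{j=1}^2D_j(u^To_j,d^To_j)^T$, which we take as $B^Tz$ in Lemma A2. The exponential factor is $\prod_{j=1}^2e^{\mathrm i\lambda_j|y_j|^2}$. It leaves the means unchanged, because $\Pi m_0=0$. It turns the covariance of column $j$ into

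$$
(\mathcal V^{-1}-2\mathrm i\lambda_j\Pi)^{-1}=\begin{pmatrix}KF_j&F_jG\\G^TF_j&V+2\mathrm i\lambda_jG^TF_jG\end{pmatrix}.
$$

This gives $\chi$, $\nu$ and $\Gamma$ in (11).

In the Wick average defining $P(x)$, the vectors $y_1$ and $y_2$ are independent, and $y_j$ has mean $F_jGD_jx$ and second moment matrix $U_j(x)$. The average of $(y_1^TRy_1)(y_2^TRy_2)-(y_1^TRy_2)^2$ is therefore the expression in braces in (11). $\square$

### Proof of Corollary 4

Put $a=e^x$, $b=e^y$ and

$$
\mathcal J(x,y,w)=2^{p-2}(a^2+b^2)(ab)^{p-1}\chi P(\partial_\nu)\Lambda .
$$

We must integrate $\mathcal J$ over $(x,y)\in\mathbb R^2$ and average over $w$. All implied constants below are absolute. Note that

$$
V+2\mathrm i\lambda_jG^TF_jG=(V-G^TK^{-1}G)+G^TK^{-1}F_jG .
$$

The first term is at least $\kappa^{-1}I$. For real $x,y$, the second has positive semidefinite real part. Hence $\operatorname{Re}\Gamma\succeq(2\kappa)^{-1}I$.

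Now let $|\operatorname{Im}x|,|\operatorname{Im}y|\le\pi/8$. Every eigenvalue $k$ of $K$ satisfies

$$
|1-2\mathrm i\lambda_jk|\ge(1+2|\lambda_j|k)/3,
$$

and $|a+b|\ge(|a|+|b|)/2$. Thus $\chi$, $P$ and $\Gamma$ are analytic in this strip, and $\|\Gamma\|\le\kappa^{O(1)}$. By Cauchy's estimate, $\operatorname{Re}\Gamma\succeq(4\kappa)^{-1}I$ on a narrower strip of half-width $h_0=\kappa^{-O(1)}$. There $\|\Gamma^{-1}\|\le4\kappa$ and $\operatorname{Re}\Gamma^{-1}\succeq\kappa^{-O(1)}I$.

Consequently, for complex $w$ with $|w_j|\le4$, the function $\Lambda$ and its $\nu$-derivatives up to order four are bounded by $\exp(\kappa^{O(1)})$. Each term of $P$ contains a factor $F_1$ and a factor $F_2$, so the coefficients of $\chi P$ are at most

$$
\exp\big((n\kappa)^{O(1)}\big)(1+|a|)^{-N-2}(1+|b|)^{-N-2}.
$$

Since $2\le p\le N$, on the narrower strip we get

$$
|\mathcal J|\le\exp\big((n\kappa)^{O(1)}\big)\,e^{-|\operatorname{Re}x|-|\operatorname{Re}y|}. \tag{22}
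$$

We use the following result [16, Theorem 5.1]. Suppose a function is analytic in $|\operatorname{Im}x|<h_0$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $M_0$ on each horizontal line. Then the trapezoidal rule with step $h$ has error at most $2M_0/(e^{2\pi h_0/h}-1)$.

Apply this in $x$ and in $y$, and truncate the sums using (22). Polynomially many nodes give error at most $2^{-M-1}$, uniformly for real $|w|\le1$.

By Cauchy's estimate, the resulting sum differs on the unit disc from its Taylor polynomial of degree $j$ in $w$ by at most $\exp((n\kappa)^{O(1)})4^{-j}$. A Gauss rule in $|w|^2$, combined with equally spaced angles, averages this polynomial exactly using $O(j^2)$ nodes with positive weights. For $p=2$ the angles alone suffice. A polynomially large $j$ completes the proof. $\square$

### Proof of Proposition 5

Let $\mathcal A$ be the adjacency matrix of a graph with $2p$ vertices, $p\ge2$, and with $\mathfrak m$ perfect matchings. Computing $\mathfrak m$ is #P-hard [17]. For $\xi\sim N(0,I+t\mathcal A)$, put $F(t)=E\operatorname{sgn}(\xi_1\cdots\xi_{2p})$.

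Differentiating a normal density in an off-diagonal covariance $\Gamma_{kl}=\Gamma_{lk}$ is the same as applying $\partial_k\partial_l$ [18]. Therefore

$$
F^{(j)}(0)=\Big(\sum_{k<l}\mathcal A_{kl}\partial_k\partial_l\Big)^j\prod_{k=1}^{2p}(2\Phi(x_k)-1)\Big|_{x=0}.
$$

A term vanishes unless every variable is differentiated. So the Taylor coefficients of order below $p$ vanish, and the coefficient of order $p$ is $(2/\pi)^p\mathfrak m$.

For complex $|t|\le1/(8p)$ we have $\|t\mathcal A\|\le1/4$. Diagonalizing $\mathcal A$ shows that $F$ is analytic there, with $|F|\le\int|\phi|\le2^p$. Thus, for $0<t\le1/(16p)$,

$$
|F(t)-(2t/\pi)^p\mathfrak m|\le2^{p+1}(8pt)^{p+1}.
$$

Choose $t$ to be a power of $1/2$, with $\log(1/t)=O(p\log p)$, so that the right side is at most $(2t/\pi)^p/8$. Then $O(p^2\log p)$ bits of $F(t)$ determine $\mathfrak m$.

Now take $N=p$ and define $Z_0$ as follows. Let $Y$ be upper bidiagonal, with diagonal $\xi_1,\dots,\xi_p$ and superdiagonal $-\xi_{p+1},\dots,-\xi_{2p-1}$. Let $d=Y^Te_p$ and $u=\xi_{2p}e_1$. Since $S^{-1}d=Y^{-1}e_p$, the polynomial $Q(Z)=u^T\operatorname{adj}(S)\,d$ satisfies

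$$
Q(Z_0)=\xi_1\cdots\xi_{2p}.
$$

Put $Z=Z_0+sZ_1$, where $s\in(0,1)$ is rational and $Z_1$ is an independent standard Gaussian matrix. The covariance of $Z$ is rational and positive definite. It arises from an MGDS model: append an independent standard Gaussian $\bar X$, and invert the linear bijection $(X,X^0_{t_s})\mapsto(Z,\bar X)$.

Let $0<\varrho<1$. Outside an event of probability $O(p^2\varrho)$, all $|\xi_j|\ge\varrho$ and all entries of $Z_0$ and $Z_1$ have modulus at most $1/\varrho$. The polynomial $Q$ has degree $2p$, and the moduli of its coefficients sum to $2^{O(p\log p)}$. Outside that event, therefore,

$$
|Q(Z)-Q(Z_0)|\le s\,2^{O(p\log p)}\varrho^{-2p}<\varrho^{2p}\le|Q(Z_0)|
$$

for a suitable $s$ with $\log(1/s)=O(p\log(p/\varrho))$.

Since $Q(Z)$ has the sign of $u^TS^{-1}d$, we conclude that $|1-2E[\varepsilon^0]-F(t)|=O(p^2\varrho)$. Taking $\log(1/\varrho)$ and $M$ to be large multiples of $p^2\log p$ gives a polynomial-time reduction. $\square$

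### Proof of Theorem 6

The case $p=1$ is immediate. Let $p\ge2$, take $\Sigma=I$, and put $\delta=\mu^0-\mu^1$. Then $Y$, $u\sim N(\delta/2,V_{11}I)$ and $d\sim N(\delta,V_{22}I)$ are independent. Hence

$$
E[\varepsilon^c]=Ef(\delta^T\theta_*/\Delta),\qquad f(x)=\Phi\big(-\Delta x/(2\sqrt{V_{11}})\big),
$$

and $f$ is strictly decreasing. The density of $d/|d|$ at $\eta$, relative to the uniform law, is $g(\delta^T\eta/\Delta)$, where

$$
g(x)\propto\int_0^\infty\rho^{p-1}e^{-\rho^2/(2V_{22})+\rho\Delta x/V_{22}}\,d\rho .
$$

In particular $g'>0$.

Let $\vartheta\in[0,\pi/2)$ be the angle between $\theta_*$ and $d$. The law of $S$ is orthogonally invariant. So $\vartheta$ is independent of $d$, and given $(d,\vartheta)$, the vector $\theta_*$ is uniform among the unit vectors at angle $\vartheta$ from $d$.

Averaging over a uniformly rotated pair of unit vectors is the same as fixing the pair and making $\delta/\Delta$ uniform. Let $(\rho,\omega)$ be the polar coordinates of the projection of this uniform vector on the plane of the pair. Then $E[\varepsilon^c]=Eh(\vartheta)$, where

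$$
h(\vartheta)=\frac1{2\pi}E_\rho\int_{-\pi}^{\pi}f(\rho\cos\omega)\,g(\rho\cos(\omega-\vartheta))\,d\omega
$$

does not depend on $K$. Differentiate, shift $\omega$ by $\vartheta$, and pair $\omega$ with $-\omega$. This gives

$$
h'(\vartheta)=\frac1{2\pi}E_\rho\int_0^\pi\big[f(\rho\cos(\omega+\vartheta))-f(\rho\cos(\omega-\vartheta))\big]\,g'(\rho\cos\omega)\,\rho\sin\omega\,d\omega .
$$

For $\vartheta>0$ this is positive, because $\cos(\omega+\vartheta)<\cos(\omega-\vartheta)$.

It remains to compare the laws of $\vartheta$. Take $d=e_1$ and write $Y=K^{1/2}(\xi,\Xi)$, with $\xi\in\mathbb R^N$ and $\Xi\in\mathbb R^{N\times(p-1)}$ independent and standard Gaussian. Block inversion of $S$ gives

$$
\tan\vartheta=|L_K\xi|,\qquad L_K=(\Xi^TK\Xi)^{-1}\Xi^TK .
$$

Since $(L_K-L_I)\Xi=0$, we have the Gauss–Markov identity

$$
L_KL_K^T=L_IL_I^T+(L_K-L_I)(L_K-L_I)^T .
$$

Given $\Xi$, the variable $\tan^2\vartheta$ is a sum of independent $\chi^2_1$ variables weighted by the eigenvalues of $L_KL_K^T$. Each ordered eigenvalue is at least the corresponding one for $K=I$, and one is strictly larger unless $L_K=L_I$. Since $h$ is strictly increasing, $e_p(V,K)\ge e_p(V,I)$, with equality only if $L_K=L_I$ almost surely.

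In that case, comparing row spaces shows that $K$ preserves the column space of almost every $\Xi$. By continuity it preserves every $(p-1)$-dimensional subspace of $\mathbb R^N$. Since $1\le p-1<N$, every line is an intersection of such subspaces, so $K$ is scalar. Conversely, a scalar $K$ gives $L_K=L_I$. $\square$
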